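# Which causal strengths are possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing, Balduzzi, Grosse-Wentrup and Schölkopf measure the strength of a set of arrows in a causal DAG by the relative entropy that results from cutting them. They prove several properties of this measure, without claiming that the list is complete.

We complete it for finite variables, relative to the laws of entropy. One further inequality is needed: cutting an additional arrow adds at most the information that its source shares with the target and the uncut parents. Up to closure and rescaling, this inequality, the known lower bound by conditional mutual information, and additivity over targets are the only constraints on strengths, given the entropies. The construction proves more. For every strictly positive model and every $r\ge0$, we find the exact polytope of asymptotic strengths of the models that $2^{rN}$ samples cannot distinguish from its $N$-fold product.

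The closure of the attainable strengths is described by nonnegativity and three inequalities for the complete DAG on three nodes, and by no finite list of linear inequalities on four nodes. For strictly positive product models, we also obtain the exact sample-size exponent below which an indistinguishable model can erase the gap between causal strength and conditional mutual information.

## 1. Introduction

A numerical measure of causal influence is useful to the extent that one can reason with its values. One would like to know, for instance, what the strengths of some arrows imply about the strength of others, and what the observed dependences imply about all of them. We study these questions for the measure introduced by Janzing, Balduzzi, Grosse-Wentrup and Schölkopf [7].

We first recall the setting. Let $G$ be a directed acyclic graph (DAG) whose nodes $X_1,\dots,X_n$ take finitely many values. A *model* on $G$ specifies a conditional $P(x_j|pa_j)$ for each node, and thus the joint distribution $\prod_jP(x_j|pa_j)$. As in [7], conditionals are also specified for parent values of probability zero. To *cut* a set $S$ of arrows, one feeds each of them with an independent draw from the marginal distribution of its source. If $P_S$ is the resulting joint distribution, the *causal strength* of $S$ is
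$$\mathfrak C_S=D(P\|P_S).$$
Logarithms have base 2.

It is shown in [7] that $\mathfrak C_S$ is additive over targets and bounded below by a conditional mutual information. That paper also gives examples against monotonicity, subadditivity and superadditivity. How much more can be proved? Our results are as follows.

1. There is one further family of inequalities (Theorem 1). With it, the list is complete for every DAG, up to closure and rescaling and relative to the possible entropies (Theorem 3).
2. For $N$ independent copies of a strictly positive model, we determine which strengths remain possible, up to $o(N)$, among models that are indistinguishable from it with $2^{rN}$ samples (Theorem 2). This is the main theorem. It yields lower bounds for estimation (Theorem 7).
3. Strengths of sets of arrows into one node obey no law except nonnegativity when the parents may be dependent (Theorem 4). Laws do appear once the arrows between the parents are included. Up to closure, there are three for the complete DAG on three nodes (Theorem 5), while no finite list of linear inequalities suffices for four nodes (Theorem 6).

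### 1.1. Related work

*Bounds on causal strength:* The lower bound by conditional mutual information is Theorem 2 of [7]. Chaves et al. [2] combine it with entropy inequalities to bound causal strength in the presence of hidden variables. Geiger, Janzing and Schölkopf [5] bound causal effects by means of the strength of confounding. Earlier, Choi, Chan and Darwiche [3] used the same operation on single arrows for approximate inference. In the absence of evidence, their Theorem 1 reads $\mathfrak C_{X\to Y}\le H(X)$. We know of no previous completeness result for causal strength.

*Inequalities for information measures:* Ibinson, Linden and Winter [6] show that monotonicity is the only law for the relative entropies between the marginals of two distributions. Our new inequality is an instance of this monotonicity. Their converse does not apply here, because our two distributions share a causal mechanism and the marginals of its inputs, and the entropies of one of them are prescribed. Matúš [9] proved that the entropies of four variables obey infinitely many independent linear inequalities; see also Kaced and Romashchenko [8]. Theorem 6 uses his inequalities.

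*Instability and estimation:* Wang and Wang [12] show that the strength of a single arrow has a whole interval of limit values near certain distributions with zeros. We start from products of an arbitrary strictly positive distribution and determine the joint limit values for all sets of arrows. McAllester and Stratos [10] show that distribution-free lower confidence bounds on relative entropy and mutual information grow at most logarithmically with the sample size. Like them, we hide probability on events that are never sampled. Our obstruction can persist when the sample is much larger than the state space, so that all entropies are easy to estimate.

## 2. Inequalities for causal strength

By additivity over targets ([7], Theorem 5(a)), it suffices to consider sets of arrows with a common target. We call the target $Y$ and its parents $X=(X_i)_{i\in\pi}$, and identify a set of arrows into $Y$ with a set $S\subseteq\pi$. Put $\bar S=\pi\setminus S$ and $P_\Pi(x_S)=\prod_{i\in S}P(x_i)$. Then
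$$P_S(y|x_{\bar S})=\sum_{x_S}P_\Pi(x_S)P(y|x),\qquad \mathfrak C_S=\mathbb E\log\frac{P(Y|X)}{P_S(Y|X_{\bar S})}.$$

**Definition 1 (Profiles).** The *strength profile* $\mathfrak C(P)$ lists $\mathfrak C_S$ for all targets and all sets $S$ of their parents. The *entropy profile* $h(P)$ lists the joint entropies of all sets of nodes.

Both profiles add up when two models on $G$ are run independently side by side.

We suppress the target in the notation. The *observed influence* of [7] is $\mathfrak O_S=I(X_S;Y|X_{\bar S})$. We also need the distribution of the inputs and output of the mechanism after cutting,
$$W_S(x,y)=P_\Pi(x_S)P(x_{\bar S})P(y|x),$$
and the two quantities
$$\Delta_S=\mathfrak C_S-\mathfrak O_S=D[P(X_{\bar S},Y)\|W_S(X_{\bar S},Y)],\tag{1}$$
$$\tau_S=D[P(X,Y)\|W_S(X,Y)]=\sum_{i\in S}H(X_i)-H(X_S|X_{\bar S}).\tag{2}$$

**Definition 2 (Admissible strengths).** Let $\mathcal R(P)$ be the polytope of all vectors $c$ that satisfy, for every target, $c_\emptyset=0$ and

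- **I1.** *Observed influence:* $c_S\ge I(X_S;Y|X_{\bar S})$ for all $S$.
- **I2.** *One more arrow:* $c_S-c_{S\setminus\{i\}}\le I(X_i;Y,X_{\bar S})$ for all $i\in S$.

The right-hand sides are linear in $h=h(P)$, so we also write $\mathcal R(h)$.

The chain rule gives $\mathfrak O_S-\mathfrak O_{S\setminus\{i\}}=I(X_i;Y|X_{\bar S})$ and $\tau_S-\tau_{S\setminus\{i\}}=I(X_i;X_{\bar S})$. In terms of $d_S=c_S-\mathfrak O_S$, conditions I1 and I2 therefore say that
$$d_S\ge0\quad\text{and}\quad S\mapsto\tau_S-d_S\ \text{ is nondecreasing}.\tag{3}$$

**Theorem 1 (Necessary conditions).** *Every model satisfies $\mathfrak C(P)\in\mathcal R(P)$.*

*Proof.* I1 is due to [7] and follows from (1). For I2, subtract (1) from (2):
$$\tau_S-\Delta_S=D[P(X_S|X_{\bar S},Y)\|W_S(X_S|X_{\bar S},Y)].$$
As a function of $x_S$, the conditional $W_S(x_S|x_{\bar S},y)$ is proportional to $P_\Pi(x_S)P(y|x)$. So it equals $W_\pi(x_S|x_{\bar S},y)$, and the chain rule yields
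$$\tau_S-\Delta_S=\tau_\pi-D[P(X_{\bar S},Y)\|W_\pi(X_{\bar S},Y)].$$
By data processing, the last divergence cannot increase when $S$ grows. ∎

**Remark 1.** For a single arrow $X\to Y$, with other parents $Z$, we obtain
$$I(X;Y|Z)\le\mathfrak C_{X\to Y}\le I(X;Y,Z).$$
This contains postulates P1 and P3 of [7] and sharpens the bound $H(X)$ of [3]. The monotonicity statement in Theorem 5(c) of [7] also follows. Its hypothesis says that $\tau_S=0$, which gives $\mathfrak C_S=\mathfrak O_S\le\mathfrak O_T\le\mathfrak C_T$ for $T\supseteq S$.

## 3. Completeness of the inequalities

### 3.1. Models that cannot be told apart

In this subsection $P$ is strictly positive and each node has at least two values. A *block model* of length $N$ is a model on $G$ in which the values of each node are words of length $N$ over its original alphabet. An example is the model $P^N$ of $N$ independent copies of $P$.

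**Definition 3 (Indistinguishability).** Let $r\ge0$. A sequence of block models $Q_N$ is *$r$-indistinguishable* if the total variation distance between $\lceil2^{rN}\rceil$ independent samples from $Q_N$ and equally many from $P^N$ tends to zero.

Two optimization problems describe how far the strength of $S$ can move along such a sequence:
$$\mu_S(r)=\min\{D(V\|W_S):\ V(X_{\bar S},Y)=P(X_{\bar S},Y),\ D(V\|P)\le r\},\tag{4}$$
$$\beta_S(r)=\min\{D(V\|W_S)+(r-D(V\|P))_+:\ V(X_{\bar S})=P(X_{\bar S})\}.\tag{5}$$
In (4), $V$ is a distribution of $(X,Y)$, and in (5) it is a distribution of $X$. In each divergence, the second argument is marginalized accordingly. Informally, (4) accounts for removing reactions of the mechanism that are too rare to be seen, and (5) for adding such reactions.

Let $\mathcal R_r(P)$ consist of those $c\in\mathcal R(P)$ for which every nonempty $S$ satisfies
$$\min\{\Delta_S,\beta_S(r)\}\le c_S-\mathfrak O_S\le\mu_S(r).\tag{6}$$
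Since $\beta_S(0)=0$ and $\mu_S(0)=\tau_S$, we have $\mathcal R_0(P)=\mathcal R(P)$.

**Theorem 2 (Strengths of indistinguishable models).** *Let $P$ be a strictly positive model on any DAG, with at least two values per node, and let $r\ge0$.*

(a) *For every $r$-indistinguishable sequence, $h(Q_N)/N\to h(P)$, and all limit points of $\mathfrak C(Q_N)/N$ lie in $\mathcal R_r(P)$.*

(b) *Every $c\in\mathcal R_r(P)$ is the limit of $\mathfrak C(Q_N)/N$ for some $r$-indistinguishable sequence of strictly positive models.*

(c) *For a fixed nonempty $S$, every number $c_S$ satisfying (6) is the limit of $\mathfrak C_S(Q_N)/N$ for some such sequence.*

The proof is in the Appendix. The idea behind (b) is that cutting $S$ exposes the mechanism to combinations of inputs that are normally rare, so its reactions to them can be redesigned. We first remove the rare reactions. Then we plant a separate reaction for each set $S$, with a weight that produces the desired strength. It is triggered only if every input in $S$ carries a mark, and an uncut input is unlikely to carry one. The reaction planted for $S$ therefore affects only supersets of $S$, and its effect on them is exactly what I2 describes.

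Because the models in (b) are strictly positive, their strengths are determined by their joint distributions. No convention about impossible parent values is involved.

### 3.2. No inequality is missing

Let $\Gamma(G)$ be the closure of the set of vectors $t\,h(P)$, and $\mathcal K(G)$ the closure of the set of vectors $t\,(h(P),\mathfrak C(P))$. Here $t>0$, and $P$ ranges over all finite models on $G$. Since profiles add, both sets are convex cones.

**Theorem 3 (Completeness).** *For every DAG,*
$$\mathcal K(G)=\{(h,c):\ h\in\Gamma(G),\ c\in\mathcal R(h)\}.$$
*If $G$ has only one parentless node, rescaling is unnecessary: $\mathcal K(G)$ is the closure of the set of pairs $(h(P),\mathfrak C(P))$.*

*Proof.* Theorem 1 gives one inclusion. Conversely, let $h=\lim t_kh(P_k)$ and $c\in\mathcal R(h)$. After enlarging alphabets and perturbing conditionals, we may assume that each $P_k$ meets the hypotheses of Theorem 2.

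Put $g=\mathfrak O(h)+\tau(h)-c$. By (3), $g$ is nondecreasing and $0\le g\le\tau(h)$. The function $g^k=\min\{g/t_k,\tau(P_k)\}$ is also nondecreasing. Hence
$$c^k=\mathfrak O(P_k)+\tau(P_k)-g^k$$
belongs to $\mathcal R(P_k)$, and $t_kc^k\to c$. Theorem 2 with $r=0$ shows that $(h(P_k),c^k)\in\mathcal K(G)$. Thus $(h,c)\in\mathcal K(G)$.

For the last statement, we adapt the dilution argument for entropies [13]. Modify a model so that its parentless node takes a new value $*$ with probability $1-\theta$. Every other node outputs $*$ if some input is $*$, and otherwise behaves as before.

Each entropy $H$ becomes $\theta H+h_2(\theta)$, where $h_2$ is the binary entropy. For ordinary values, $P_S(y|x_{\bar S})$ is multiplied by $\theta^{|S|}$. When all nodes equal $*$, the post-cutting probability of the output is at least $1-\theta$. Thus, as $\theta\to0$, the pair of profiles becomes $\theta(h,\mathfrak C)+O(\theta\log(1/\theta))$, with a constant depending only on $n$. Applying this to $P^N$ with $\theta=t/N$ gives profiles that tend to $t(h(P),\mathfrak C(P))$. ∎

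**Remark 2 (Optimality of the known lower bound).** The vector $\mathfrak O$ always belongs to $\mathcal R(P)$. Hence any homogeneous linear inequality between strengths and entropies that holds for all models on $G$ stays true with $\mathfrak O$ in place of $\mathfrak C$. In particular, the linear entropic lower bounds of [2] lose nothing by passing to conditional mutual information.

## 4. Relations among strengths alone

### 4.1. Arrows with a common target

The counterexamples in [7] are instances of a general phenomenon. An approximate version of the next theorem could be derived from Theorem 3, but a direct construction gives exact values.

**Theorem 4 (No local laws).** *Assign an arbitrary number $c_S\ge0$ to each nonempty $S\subseteq\pi=\{1,\dots,k\}$. There is a finite model in which the parents $X_1,\dots,X_k$ of $Y$ are copies of one variable, $P(y|x)$ is strictly positive, and $\mathfrak C_S=c_S$ for all $S$.*

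*Proof.* Since profiles add, it suffices to realize $c/m$ for a large integer $m$. So assume that $c$ is small.

Let $X_1$ be uniform on $\mathbb Z_3$, let the other parents copy it, and let $Y$ be binary. For each nonempty $A\subseteq\pi$, choose $e_{A,i}\in\{1,2\}$ with $\sum_{i\in A}e_{A,i}\equiv1\pmod 3$. To do so, start from $(1)$ or $(2,2)$ and append pairs $(1,2)$. Set
$$P(Y=1|x)=\frac12+\sum_{A\ne\emptyset}\alpha_A\cos\Big(\frac{2\pi}3\sum_{i\in A}e_{A,i}x_i\Big).$$
Cutting $S$ removes the terms with $A\cap S\neq\emptyset$. When all parents equal $v$, we therefore have
$$P_S(Y=1|x_{\bar S})=\frac12+\theta_S\cos\frac{2\pi v}3,\qquad\theta_S=\sum_{\emptyset\ne A\subseteq\bar S}\alpha_A.$$
Here $\theta_\pi=0$. By Möbius inversion, all other $\theta_S$, including $\theta_\emptyset$, can be chosen freely. Fix $\gamma>0$ so small that $P(y|x)>0$ whenever all $\theta_S$ lie in $[0,2\gamma]$.

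Now $\mathfrak C_S=F(\theta_\emptyset,\theta_S)$, where $F$ is an average of three binary relative entropies. It is continuous and vanishes exactly on the diagonal. Suppose that all $c_S$ are at most $F(\gamma,0)$ and at most $\min_{0\le u\le\gamma}F(u,2\gamma)$. The intermediate value theorem gives $\theta_\emptyset\in[0,\gamma]$ with $F(\theta_\emptyset,0)=c_\pi$. For each remaining $S$, it then gives $\theta_S\in[\theta_\emptyset,2\gamma]$ with $F(\theta_\emptyset,\theta_S)=c_S$. ∎

**Remark 3.** The theorem allows $c_T=0<c_S$ with $S\subset T$. So the heredity statement in Theorem 5(d) of [7] needs a hypothesis, such as strict positivity of the parents' distribution. Its proof sums an identity over parent values that may have probability zero. With noisy copies, the construction gives strictly positive models whose strengths are arbitrarily close to $c$.

### 4.2. Three nodes

The dependence between parents has to be generated by other arrows. Their strength limits the freedom found in Theorem 4.

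**Theorem 5 (The confounded triangle).** *For the DAG with arrows $Z\to X$, $X\to Y$ and $Z\to Y$, put*
$$a=\mathfrak C_{X\to Y},\quad b=\mathfrak C_{Z\to Y},\quad c=\mathfrak C_{\{X\to Y,Z\to Y\}},\quad w=\mathfrak C_{Z\to X}.$$
*The closure of the set of attainable $(a,b,c,w)$ consists exactly of the nonnegative quadruples with*
$$a\le c+w,\qquad b\le c+w,\qquad c\le a+b+w.$$

*Proof.* We have $w=I(X;Z)$. Theorem 1 gives $a\le I(X;Y|Z)+w\le c+w$, and likewise for $b$. It also gives
$$c\le a+I(Z;Y)\le a+I(Z;Y|X)+w\le a+b+w.$$

By Theorem 3, the closure is a convex cone containing every admissible vector. We use three kinds of distributions.

- Independent fair bits $X,Z$, with $Y=X$, $Y=Z$ or $Y=X\oplus Z$, give $(1,0,1,0)$, $(0,1,1,0)$ and $(1,1,1,0)$. These generate all $(a,b,c,0)$ with $\max\{a,b\}\le c\le a+b$.
- A fair bit $X=Z$ with constant $Y$ makes $(s,t,0,1)$ admissible for all $s,t\in[0,1]$.
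- A fair bit $X=Z=Y$ makes $(0,0,1,1)$ admissible.

Take a quadruple that satisfies the inequalities. If $c\ge a+b$, it is $(a,b,a+b,0)$ plus nonnegative multiples of $(0,0,1,1)$ and $(0,0,0,1)$. Otherwise, put $a'=\min\{a,c\}$ and $b'=\min\{b,c\}$. The quadruple is the sum of $(a',b',c,0)$ and $(a-a',b-b',0,w)$, which are generated by the first and the second kind, respectively. ∎

### 4.3. Four nodes

**Theorem 6 (No finite list).** *For the complete DAG on $n\ge4$ nodes, the closure of the set of strength profiles is a convex cone that is not polyhedral.*

*Proof.* It is a convex cone by Theorem 3. Projection onto the first four nodes reduces the claim to $n=4$. We abbreviate $X_i$ by $i$.

Matúš [9] proved that, for all integers $k\ge1$,
$$J_0+\frac{k+1}2J_1+\frac1kI(1;3|4)\ge0,\tag{7}$$
where
$$J_0=I(3;4|1)+I(3;4|2)+I(1;2)-I(3;4),\qquad J_1=I(3;4|1)+I(1;4|3).$$
This is series (iii) in the proof of Theorem 2 of [8], with $(A,B,C,D,E)=(X_2,X_1,X_4,X_3,X_1)$.

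For an admissible vector, write $w$ for the entry of $1\to2$, and $a_S$ and $b_S$ for the entries with targets 3 and 4. Below, $\mathfrak O_S$ and $\tau_S$ refer to target 4. Put $m_i=b_i-a_i-w$ for $i=1,2$. By I2 and I1,
$$b_2\le I(2;1)+I(2;3|1)+\mathfrak O_2\le w+a_2+\mathfrak O_2.$$
So $m_2\le\mathfrak O_2$, and likewise $m_1\le\mathfrak O_1$. Consequently
$$\begin{aligned}I(3;4|1)&=\mathfrak O_{23}-\mathfrak O_2\le b_{23}-m_2,\\ I(3;4|2)&=\mathfrak O_{13}-\mathfrak O_1\le b_{13}-m_1,\\ I(1;4|3)&=\mathfrak O_{12}-\mathfrak O_2\le b_{12}-m_2.\end{aligned}$$
Also $I(3;4)\ge b_{123}-b_{12}$ by I2. Thus the linear forms
$$\ell_0=b_{12}+b_{13}+b_{23}-b_{123}-m_1-m_2+w,\qquad\ell_1=b_{12}+b_{23}-2m_2$$
satisfy $\ell_0\ge J_0$ and $\ell_1\ge J_1\ge0$. Moreover, $I(1;3|4)\le I(1;3)+I(1;4|3)\le a_{12}+b_{12}$. By (7), the whole cone satisfies
$$\ell_0+\frac{k+1}2\ell_1+\frac{a_{12}+b_{12}}k\ge0\qquad(k=1,2,\dots).$$
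Hence $\ell_1=0$ implies $\ell_0\ge0$ on the cone. If the cone had finitely many generators, $\ell_0+\kappa\ell_1$ would therefore be nonnegative on it for some $\kappa$.

Given any distribution, take the vector of observed influences and raise $b_i$ to $\mathfrak O_i+\tau_i$ for $i=1,2$. This vector satisfies (3), so Theorem 3 places it in the cone. It has $\ell_0=J_0$ and $\ell_1=J_1$.

It remains to violate $J_0+\kappa J_1\ge0$, which we do with a family of the kind used in [8, 9]. Let $X_1,X_2$ be independent bits with means $1/2$ and $2\varepsilon$. Let $X_3=X_1(1-X_2)$ and $X_4=X_2(1-X_1)$. The first three terms of $J_0$ vanish, and
$$I(3;4)=h_2(\varepsilon)-(\tfrac12+\varepsilon)h_2\Big(\frac{\varepsilon}{1/2+\varepsilon}\Big),\qquad I(1;4)=h_2(\varepsilon)-\tfrac12h_2(2\varepsilon).$$
Both equal $\varepsilon+O(\varepsilon^2)$. So $J_0=-\varepsilon+O(\varepsilon^2)$, while $J_1=I(1;4)-I(3;4)=O(\varepsilon^2)$. No $\kappa$ works. ∎

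## 5. Sample sizes for causal strength

The term $\Delta_S$ is what separates causal strength from conditional mutual information. Theorem 2 tells us at which sample size it starts to be visible, and at which it is fixed completely. Define
$$L_S=D[W_S(X)\|P(X)],$$
$$r_S^*=\Delta_S+\max\Big\{\mathbb E_V\log\frac{W_S(X)}{P(X)}:\ V(X_{\bar S})=P(X_{\bar S}),\ D(V\|W_S)\le\Delta_S\Big\},$$
where $V$ is a distribution of $X$. For a single arrow, $L_S$ is the lautum information [11] between its source and the other parents. It is also the exponent of the sample size needed for importance sampling of the inputs after cutting from the natural ones [1].

**Theorem 7 (Two thresholds).** *Let $P$ be as in Theorem 2 and suppose that $\Delta_S>0$.*

(a) *Some $r$-indistinguishable sequence has $\mathfrak C_S(Q_N)/N\to\mathfrak O_S$ if and only if $r\le L_S$.*

(b) *Every $r$-indistinguishable sequence has $\mathfrak C_S(Q_N)/N\to\mathfrak C_S(P)$ if and only if $r\ge r_S^*$.*

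*Proof.* By Theorem 2, the possible limits are given by (6). In (5), the value zero requires $V=W_S$ and $r\le L_S$, and these conditions suffice. This proves (a).

By Lemma 8 in the Appendix, the interval (6) is a single point exactly when $\beta_S(r)\ge\Delta_S$. The opposite inequality holds exactly when some $V$ with $V(X_{\bar S})=P(X_{\bar S})$ satisfies
$$D(V\|W_S)<\Delta_S\quad\text{and}\quad r<\Delta_S+D(V\|P)-D(V\|W_S).$$
The last difference is $\mathbb E_V\log(W_S/P)$. Mixing $V$ with $W_S$ shows that its supremum is unchanged if we allow $D(V\|W_S)=\Delta_S$. So the condition is $r<r_S^*$. ∎

It follows that for $r<r_S^*$, no estimator based on $\lceil2^{rN}\rceil$ samples has error $o(N)$ in probability uniformly over strictly positive block models. For $r\le L_S$, consider a lower confidence bound of level $1-\alpha$ that is valid for all these models. Under $P^N$, it exceeds $N(\mathfrak O_S+\gamma)$ with probability at most $\alpha+o(1)$, for each $\gamma>0$. The thresholds are exact for indistinguishability from $P^N$. We do not claim that a uniformly accurate estimator exists above them.

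**Example 1 (Noisy XOR).** Let $Z$ be a fair bit, let $X$ copy $Z$ with error probability $p$, and let $Y$ equal $X\oplus Z$ with error probability $q$, where $0<p,q<1/2$. This is a noisy version of Example 5 in [7]. Put $s=p(1-q)+q(1-p)$. For the arrow $X\to Y$,
$$\mathfrak C=1-h_2(q),\qquad\mathfrak O=h_2(s)-h_2(q),\qquad L=-\tfrac12\log\big(4p(1-p)\big).$$
The constraint in $r^*$ reads $H_V(X|Z)\ge h_2(s)$. The objective increases with $V(X\ne Z)$, whose largest feasible value is $1-s$. Hence
$$r^*=(1-s)\log\frac{1-s}p+s\log\frac s{1-p}.$$
For $p=q=10^{-3}$, we get $\mathfrak C\approx0.989$, $\mathfrak O\approx0.009$, $L\approx3.98$ and $r^*\approx9.93$. The block model has only $2^{3N}$ states. Nevertheless, $2^{3.9N}$ samples cannot distinguish it from a model in which the arrow is about a hundred times weaker. As $p\to0$, both exponents diverge, so no fixed power of the number of states is a sufficient sample size.

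## 6. Conclusions

For finite variables, conditions I1 and I2 and additivity reduce every question about homogeneous linear inequalities for causal strength to a question about entropies. Stronger general inequalities of this kind require additional assumptions on the models. The reduction gives a short complete answer for three nodes, and it shows that no finite linear answer exists for four.

Our constructions use large alphabets and mechanisms that are irregular on rare inputs. We have not determined the attainable profiles for a fixed alphabet or for restricted mechanisms, such as additive noise models.

## Appendix: Proof of Theorem 2

When $S$ is fixed, we write $u=x_S$ and $z=x_{\bar S}$. We abbreviate $Q_N$ by $Q$.

### A.1. The two optimization problems

**Lemma 8 (Endpoints).** *We have $\beta_S(r)\le r$ and $\mu_S(r)\ge\Delta_S$. The function $\mu_S$ is nonincreasing and continuous on $[0,\infty)$. If $\mu_S(r)>\Delta_S$, then $\beta_S(r)\le\Delta_S$, with strict inequality when $\Delta_S>0$.*

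*Proof.* Taking $V=W_S$ in (5) gives the first bound. Data processing and (1) give the second. The function $\mu_S$ is finite, nonincreasing and convex. It is lower semicontinuous by compactness, and therefore continuous.

Let $V^*(x,y)=W_S(x,y)P(y|z)/P_S(y|z)$. Its $(z,y)$-marginal is that of $P$, and $D(V^*\|W_S)=\Delta_S$. Put $\kappa=D[V^*(Y|X)\|P(Y|X)]$, averaged over the marginal $V_X^*$. Then
$$\Delta_S=D(V_X^*\|W_S)+\kappa,\qquad D(V^*\|P)=D(V_X^*\|P)+\kappa.$$
If $\mu_S(r)>\Delta_S$, then $V^*$ is infeasible in (4), so $\kappa>r-D(V_X^*\|P)$. Using $V_X^*$ in (5) gives $\beta_S(r)\le\Delta_S$, strictly if $\kappa>0$. Finally, $\kappa=0$ forces $P(y|z)/P_S(y|z)$ to be constant in $y$, which means $\Delta_S=0$. ∎

### A.2. Preliminaries on block models

*Distances.* Let $\delta_N=\sum(\sqrt Q-\sqrt{P^N})^2$. The total variation distance lies between $\delta_N/2$ and $\sqrt{\delta_N}$, and $1-\delta_N/2$ is multiplicative under independent sampling. Thus $r$-indistinguishability is equivalent to $2^{rN}\delta_N\to0$.

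Call a value $v$ of a set of nodes *regular* if $\frac12P^N(v)\le Q(v)\le2P^N(v)$. For irregular $v$,
$$\big(\sqrt{Q(v)}-\sqrt{P^N(v)}\big)^2\ge\tfrac1{12}\max\{Q(v),P^N(v)\}.$$
Since marginalization does not increase $\delta_N$, every set of nodes satisfies
$$P^N(\text{irregular})\le12\delta_N,\qquad Q(\text{irregular})\le12\delta_N.\tag{8}$$

*Types.* We use the following standard facts ([4], Chapter 11). The type of a word is its empirical distribution, and there are polynomially many types. A word of type $V$ has $W^N$-probability $2^{-N(H(V)+D(V\|W))}$. For given $z$, at most $2^{NH_V(U|Z)}$ words $u$ make $(u,z)$ have type $V$. In particular, type $V$ has total $W^N$-probability at most $2^{-ND(V\|W)}$.

A word is *$V$-typical* if its type is within $N^{-1/4}$ of $V$ in $\ell_1$. Since $P$ and $W_S$ are strictly positive, divergences from them are uniformly continuous in the first argument. The $o(1)$ terms in our type estimates are therefore uniform.

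*Change of measure.* For distributions $A,B$ and an event $E$,
$$A(E)\le A\{A>2^{Nt}B\}+2^{Nt}B(E).\tag{9}$$
Suppose that $N^{-1}\log(A_N/B_N)\to b$ in $A_N$-probability and that $B_N(E_N)=O(2^{-Ns})$ with $s>b$. Then (9) gives $A_N(E_N)\to0$.

The quantity that we have to control is
$$\rho_S(z,y)=\frac{Q_S(y|z)}{P^N(y|z)},\qquad\xi_S=-\frac1N\log\rho_S.$$
Write $\xi_S\succeq a$ if $P^N(\xi_S<a-\gamma)\to0$ for every $\gamma>0$, and define $\xi_S\preceq a$ analogously.

**Lemma 9 (From typical values to strengths).** *Suppose that $\delta_N\to0$. Then $h(Q)/N\to h(P)$. If $\xi_S\succeq a$, then $\liminf\mathfrak C_S(Q)/N\ge\mathfrak O_S+a$. If $\xi_S\preceq a$, then $\limsup\mathfrak C_S(Q)/N\le\mathfrak O_S+a$.*

*Proof.* By coupling and Fano's inequality, distributions on $M$ points at total variation distance $\theta$ have entropies within $1+\theta\log M$. This gives the first claim.

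Put $\Lambda=-N^{-1}\log Q_S(y|z)$. Then
$$\mathfrak C_S(Q)/N=\mathbb E_Q\Lambda-H_P(Y|X)+o(1).$$
Also $\Lambda=\xi_S+H_P(Y|X_{\bar S})+o(1)$ in probability under $P^N$, and hence under $Q$. It remains to show uniform integrability under $Q$. Keeping one term of the sum that defines $Q_S$ gives
$$0\le N\Lambda\le-\log Q(y|x)-\sum_{i\in S}\log Q(x_i).$$
If $M$ is the size of the corresponding block alphabet, each term on the right exceeds $\log M+t$ with $Q$-probability at most $2^{-t}$. Since $\log M=O(N)$, the claim follows. ∎

### A.3. Proof of part (a)

By Theorem 1 and Lemma 9, all limit points belong to $\mathcal R(P)$. This settles $r=0$. For $r>0$, it suffices to show
$$\min\{\Delta_S,\beta_S(r)\}\preceq\xi_S\preceq\mu_S(r).\tag{10}$$

*Upper bound.* Fix $0\le r'<r$ and $\gamma>0$, and let $V$ attain $\mu_S(r')$. Let $E$ be the event that $x$, $(x,y)$ and all $x_i$ are regular and that
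$$W_S^N(x,y)\ge2^{-N(\mu_S(r')+\gamma)}V^N(x,y).$$
Since $D(V\|P)<r$, (8), (9) and the law of large numbers give $V^N(E)\to1$.

On $E$, we have $Q(y|x)\ge P^N(y|x)/4$ and $Q_\Pi(u)\ge2^{-n}P_\Pi^N(u)$. Using $V^N(z,y)=P^N(z,y)$, we obtain
$$\rho_S(z,y)\ge2^{-n-2}\sum_{u:(u,z,y)\in E}\frac{W_S^N(u,z,y)}{P^N(z,y)}\ge2^{-n-2}\,2^{-N(\mu_S(r')+\gamma)}\,V^N(E|z,y).$$
The last factor tends to 1 in probability. Let $\gamma\to0$ and $r'\to r$, and apply Lemma 8.

*Lower bound.* Put $e(y|x)=Q(y|x)$ if $x$ or $(x,y)$ is irregular, and $e(y|x)=0$ otherwise. Then $Q(y|x)\le4P^N(y|x)+e(y|x)$. The function $f(x)=\sum_ye(y|x)$ lies in $[0,1]$, and for large $N$,
$$\mathbb E_{P^N}f\le P^N(x\text{ irregular})+2Q((x,y)\text{ irregular})\le36\delta_N\le2^{-rN}.$$

Let $e_1(y|z)$ be the contribution to $Q_S(y|z)$ of those $u$ for which some $x_i$ with $i\in S$ is irregular. Put $e_2(y|z)=\sum_uP_\Pi^N(u)e(y|u,z)$. Then
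$$\rho_S\le2^{n+2}\frac{P_S^N(y|z)}{P^N(y|z)}+\frac{e_1(y|z)}{P^N(y|z)}+2^n\frac{e_2(y|z)}{P^N(y|z)}.$$
The first ratio is $2^{-N(\Delta_S+o(1))}$ in probability. The second has expectation at most $12n\delta_N$, which is eventually below $2^{-N\beta_S(r)}$.

The expectation of the third ratio, restricted to $P$-typical $z$, is the sum of $W_S^N(x)f(x)$ over all $x$ with typical $z$. The words of type $V$ contribute at most
$$\min\big\{2^{-ND(V\|W_S)},\ 2^{-rN}\,2^{N(D(V\|P)-D(V\|W_S))}\big\}.$$
The first bound uses $f\le1$, and the second uses $\mathbb E_{P^N}f\le2^{-rN}$. The exponent of this minimum is the objective in (5). Since the $z$-marginals of these types approach that of $P$, compactness bounds the whole sum by $2^{-N(\beta_S(r)-o(1))}$. Markov's inequality now completes the proof of (10). ∎

### A.4. Proof of parts (b) and (c)

Fix $c\in\mathcal R_r(P)$ and $\varepsilon>0$, and put $d=c-\mathfrak O$. We take $N$ large throughout.

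*Choice of parameters.* Call a nonempty set $R$ of parents of a target *active* if $d_R\ge\beta_R(r)$. If $R$ is inactive, then $r>0$, and (6) implies $\beta_R(r)>\Delta_R$. By Lemma 8,
$$d_R=\mu_R(r)\qquad\text{for inactive }R.\tag{11}$$
For active $R$, let $V_R$ attain (5), and put $b_R=D(V_R\|W_R)$ and $a_R=d_R-b_R$. Then
$$b_R\le r,\qquad a_R\ge0,\qquad a_R+D(V_R\|P)\ge r.\tag{12}$$

*The model.* Name one letter of each alphabet $0$. Call a word *marked* if its first $\lfloor\sqrt N\rfloor$ letters are $0$.

We define $Q$ node by node in a topological order. Parentless nodes keep their distribution under $P^N$. When we reach a target $Y$, with original alphabet $\mathcal Y$, the marginals of its parents are already fixed. Define:

- $\chi(x)=1$ if every $x_i$ is regular, and $0$ otherwise;
- $B(y|x)=P^N(y|x)$ if the type $V$ of $(x,y)$ has $D(V\|P)\le r+2\varepsilon$, and $0$ otherwise;
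- $A_R(y|x_{\bar R})=P^N(y|x_{\bar R})$ if $(x_{\bar R},y)$ is $P$-typical, and $0$ otherwise;
- $\phi_R(x)=2^{-N(a_R+2\varepsilon)}$ if $x$ is $V_R$-typical and all $x_i$ with $i\in R$ are marked, and $0$ otherwise.

Sums over $R$ run over the active sets. The quantity $s(x)=|\mathcal Y|^N2^{-N^2}+\sum_R\phi_R(x)$ is at most 1. Therefore the weights
$$2^{-N^2}+\chi(x)\Big[(1-s(x))B(y|x)+\sum_R\phi_R(x)A_R(y|x_{\bar R})\Big]\tag{13}$$
sum to at most 1 over $y$. We obtain $Q(y|x)$ by adding the missing mass to the word $0\cdots0$. This conditional is strictly positive.

*Step 1: the model is indistinguishable.* We show by induction over the nodes that the total variation distance from $P^N$ is $O(2^{-N(r+\varepsilon)})$. Adding $Y$ increases it by at most
$$\mathbb E_{P^N}\sum_y\big(P^N(y|x)-Q(y|x)\big)_+\le P^N(\chi=0)+\mathbb E_{P^N}s+P^N(B=0).$$
The first term has the required order by (8) and the induction hypothesis. By the type bounds and (12), each $\mathbb E_{P^N}\phi_R$ is at most $2^{-N(r+2\varepsilon-o(1))}$, and so is $P^N(B=0)$. This completes the induction and gives
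$$\delta_N=O(2^{-N(r+\varepsilon)}).\tag{14}$$

*Step 2: no strength is too small.* Fix a nonempty $S$. With $P^N$-probability tending to 1, the pair $(z,y)$ is $P$-typical and no $x_i$ with $i\in\bar S$ is marked. Fix such a pair. Then $y\ne0\cdots0$, so $Q(y|u,z)$ is given by (13). Also $\chi(x)Q_\Pi(u)\le2^nP_\Pi^N(u)$. We bound the contribution of each term of (13) to $\rho_S$, omitting the factor $2^n$.

The constant term contributes $2^{-N^2+O(N)}$.

The term $B$ contributes at most the sum of $W_S^N(u,z,y)/P^N(z,y)$ over all $u$ for which the joint type $V$ has $D(V\|P)\le r+2\varepsilon$. Each such type contributes at most $2^{-N(D(V\|W_S)-o(1))}$. By compactness, the total is at most $2^{-N(\mu_S(r+2\varepsilon)-o(1))}$.

The term of an active set $R$ vanishes unless $R\subseteq S$, because the uncut inputs are unmarked. Let $R\subseteq S$ and $J=S\setminus R$. By the type bounds, uniformly in $x_{\bar R}$,
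$$\sum_{x_R}P_\Pi^N(x_R)\phi_R(x)\le2^{-N(a_R+b_R-o(1))}=2^{-N(d_R-o(1))}.$$
Here we used $b_R=-H_{V_R}(X_R|X_{\bar R})-\mathbb E_{V_R}\log P_\Pi(X_R)$. For the remaining sum, Bayes' rule gives
$$\sum_{x_J}P_\Pi^N(x_J)\frac{A_R(y|x_J,z)}{P^N(y|z)}=\sum_{x_J:\,(x_J,z,y)\text{ typical}}P^N(x_J|z,y)\,\frac{P_\Pi^N(x_J)}{P^N(x_J|z)}.$$
Since $\sum_{i\in J}H(X_i)-H(X_J|X_{\bar S})=\tau_S-\tau_R$, the last ratio is $2^{-N(\tau_S-\tau_R+o(1))}$. So $R$ contributes at most
$$2^{-N(d_R+\tau_S-\tau_R-o(1))}\le2^{-N(d_S-o(1))},$$
where the inequality is I2 in the form (3). As $d_S\le\mu_S(r)$, we conclude that
$$\xi_S\succeq d_S-\big(\mu_S(r)-\mu_S(r+2\varepsilon)\big).\tag{15}$$

*Step 3: no strength is too large.* We show that
$$\xi_S\preceq d_S+2\varepsilon.\tag{16}$$
For inactive $S$, this follows from (10), (11) and (14).

For active $S$, define a distribution $\widetilde V$ of $x=(u,z)$ as follows. Draw $z$ from $P^N$. Set the first $\lfloor\sqrt N\rfloor$ letters of each component of $u$ to $0$. Draw the remaining letters of $u$ independently from $V_S(X_S|X_{\bar S})$, given the corresponding letters of $z$. Then $N^{-1}\log(\widetilde V/W_S^N)\to b_S\le r$ in $\widetilde V$-probability, and $\widetilde V(\phi_S>0)\to1$.

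Each parent has the same marginal under $W_S$ as under $P$. So (8) and (14) give $W_S^N(\chi=0)=O(2^{-N(r+\varepsilon)})$. By (9), for every $\gamma>0$, the event
$$E=\{\chi=1,\ \phi_S>0,\ W_S^N\ge2^{-N(b_S+\gamma)}\widetilde V\}$$
satisfies $\widetilde V(E)\to1$. For typical $(z,y)$, keeping only the term $R=S$ in (13) yields
$$\rho_S(z,y)\ge2^{-n}\sum_{u:(u,z)\in E}P_\Pi^N(u)\phi_S(u,z)\ge2^{-n}\,2^{-N(d_S+2\varepsilon+\gamma)}\,\widetilde V(E|z).$$
The last factor tends to 1 in $P^N$-probability, which proves (16).

*Conclusion.* By (15), (16) and Lemmas 8 and 9, all limit points of $\mathfrak C(Q)/N$ lie within a distance of $c$ that tends to zero with $\varepsilon$. For each $\varepsilon$, the sequence is $r$-indistinguishable by (14). Letting $\varepsilon$ decrease sufficiently slowly with $N$ proves (b).

For (c), only $d_S=c_S-\mathfrak O_S$ is prescribed. Use the same construction with $S$ as the only active set if $d_S\ge\beta_S(r)$, and with no active set otherwise. Step 1 is unchanged. Steps 2 and 3 for this $S$ involve at most the term $R=S$, so they require only (6). ∎
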